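\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Og}{\mathrm O}
\newcommand{\SO}{\mathrm{SO}}

\title{\bfseries Scalars are efficient: Equivariant networks without tensors, at near-linear cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Inner products and linear combinations suffice to express every $\Og(d)$-equivariant vector function of $n$ vectors. This says nothing about cost, and higher-order tensors have seemed indispensable whenever information from many particles is pooled, as in the fast multipole method. We prove that they are not. Every layered equivariant network of width at least $n$, with features in arbitrary representations, can be replaced by a continuous network that holds only scalars and vectors and is larger by a polylogarithmic factor. On any compact set, the replacement is exact away from rank-deficient inputs and uniformly accurate everywhere, at a size that does not depend on the accuracy. This gives a fast multipole method made of scalars and vectors. We also determine what tensors do save, which is communication. In three dimensions, two clusters can evaluate a degree-$m$ interaction by exchanging boundedly many tensors of order at most $L$ if and only if no prime power lies in $(L,m]$. Otherwise they must exchange $\Omega(n)$ of them, however many scalars they send.
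\end{abstract}

\section{Introduction}

There are two main ways to build a rotation-equivariant neural network. One passes features in higher representations of the group and couples them by tensor products \cite{tfn,nequip,mace}. The other keeps only scalars and vectors \cite{egnn,painn}. Villar, Hogg, Storey-Fisher, Yao and Blum-Smith \cite{villar} gave the second approach its foundation: every $\Og(d)$-equivariant vector function has the form
\begin{equation}\label{eq.form}
h(v_1,\ldots,v_n)=\sum_{t=1}^n f_t\big((\inner{v_i}{v_j})_{i,j}\big)\,v_t .
\end{equation}

They also identified a case in which this might be useless. The fast multipole method \cite{fmm} summarizes a cluster of particles by a few tensors, and they suggested that such aggregation may be hard or impossible with scalars \cite[Section~6]{villar}. The difficulty appears already in the identity
\[
\sum_{i,j=1}^n\inner{x_i}{y_j}^2=\Big\langle \sum_i x_ix_i^\top,\ \sum_j y_jy_j^\top\Big\rangle .
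\]
The right side takes $O(n)$ operations and the left side takes $n^2$. One can turn tensors into scalars by writing them in a frame built from the data. But no frame can be chosen continuously, and the continuous weighted frames of \cite{dls} use on the order of $n^{d-1}$ evaluations of the network.

We ask whether scalars can match tensors in cost, in the sense of uniform approximation. The model is the following.

\begin{definition}
The \emph{scalar operations} are the real constants, $x+y$, $xy$, $\max(x,0)$ and $\max(x,1)^{-1/2}$. Any fixed finite list of continuous activation functions may be added. A \emph{scalar network} is a straight-line program on scalars and vectors that uses these operations, inner products $\inner ab$, vector sums $a+b$, and scalar multiples $s\,a$. Its \emph{size} is the number of operations.
\end{definition}

A scalar network never branches and never reads a coordinate of a vector. Whatever its constants, it is exactly equivariant, and its vector outputs have the form \eqref{eq.form} with continuous coefficients.

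\paragraph{Our contributions:}
Our main result, Theorem~\ref{thm.main}, is that scalar networks simulate equivariant networks with arbitrary tensor features at polylogarithmic overhead. It needs no genericity assumption on the inputs and no bound on the receptive field. As consequences, scalar networks can run the fast multipole method in near-linear size, and they can match unconstrained ReLU networks of bounded depth and weight norm on equivariant targets.

Our second result, Theorem~\ref{thm.cut}, shows in which sense the concern raised in \cite{villar} is correct. A scalar network must pass $\Omega(n)$ vectors between two clusters to evaluate their quadrupole interaction. More generally, we determine for every $d\ge3$, every tensor order and every interaction degree whether the necessary bandwidth is bounded or linear in $n$. There is no intermediate case, and in three dimensions the answer is governed by prime powers.

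Section~\ref{sec.related} discusses earlier work. Section~\ref{sec.main} presents the simulation, Section~\ref{sec.examples} gives examples, Section~\ref{sec.cut} treats communication, and Section~\ref{sec.limits} lists limitations. The longer proofs are in the appendices.

\section{Related work}\label{sec.related}

\paragraph{Universality from few invariants:}
A linear number of invariants separates orbits \cite{dg}, and permutation-invariant features that separate generic point clouds can be computed cheaply \cite{galois}. A message-passing architecture that separates all three-dimensional point clouds has been found recently \cite{dadm}. Separation does not bound the cost of computing a given function from the invariants. Approximation rates on H\"older classes are known for several equivariant models \cite{siegel}. Those rates are exponential in $n$, and they do not address functions that already have small networks.

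\paragraph{Frames:}
Frame averaging \cite{puny} and local frames \cite{du} express geometric features as invariant coordinates. Lippmann et al.\ \cite{lippmann} pass tensors between nodes by changing local frames, and we use the same operation. Continuous canonicalization is impossible \cite{dls}. Weighted frames \cite{pc,dls} restore continuity at a cost polynomial in the number of points seen. This is affordable for small neighborhoods, but expensive once information is pooled globally.

\paragraph{The role of tensor order:}
Permutation-invariant features of low order lose orientation information on symmetric configurations such as regular polygons \cite{joshi,cen}. That obstruction disappears when particles are labeled, whereas Theorem~\ref{thm.cut} allows labels. Recent learned multipole methods transport higher-order tensors \cite{nemora}.

\paragraph{Sources of the techniques:}
Spreading a signal and then propagating relative phases along an expander comes from phase retrieval \cite{abfm}. Restoring redundant copies with expanders comes from fault-tolerant computation \cite{pippenger}. We use continuous versions of nonadaptive conflict resolution \cite{kg} and of two-phase routing \cite{vb}, together with universal circuits \cite{valiant} and a uniform estimate for randomized Hadamard transforms \cite{cn}. The special role of prime powers in Borsuk--Ulam theorems is known \cite{ozaydin,bartsch92,bartsch}, and Theorem~\ref{thm.cut} builds on that theory.

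\section{Efficient equivariant maps}\label{sec.main}

Throughout, the input consists of $n\ge d$ vectors $v_i\in\R^d$, each with a list $m_i$ of scalar attributes. We write $V$ for the matrix with columns $v_i$ and $\sigma_r(V)$ for its $r$th largest singular value. Errors are measured in the Euclidean norm on each output separately. Implied constants may depend on $d$ and on the list of scalar operations.

\begin{definition}
A \emph{steerable network} of width $w\ge n$ and depth $D\ge1$ has layers $0,\ldots,D$, each with at most $w$ nodes. Every node holds a feature in some finite-dimensional representation $\rho$ of $\Og(d)$. Layer $0$ holds the pairs $(m_i,v_i)$, and each node of layer $D$ holds a vector and some scalars. Each node after layer $0$ has one or two parents in the preceding layer, and its feature is an equivariant function of theirs, called its \emph{gate}. Each node has at most two children.

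The network has \emph{gate cost} $\kappa\ge2$ if every gate, and every action $(Q,y)\mapsto\rho(Q)y$, is computed in coordinates by a program with at most $\kappa$ inputs and scalar operations.
\end{definition}

Large sums and large fan-out are expressed by binary trees, which multiplies the depth by $O(\log w)$. Evaluating the network in coordinates takes $O(\kappa wD)$ operations.

\begin{theorem}[Scalars are efficient]\label{thm.main}
Let $h$ be computed by a steerable network of width $w$, depth $D$ and gate cost $\kappa$. For every compact set $X$ of inputs and all $\varepsilon,\delta>0$, there is a scalar network of size
\[
O\big(\kappa\,w\,D\,\log^{15}(\kappa w)\big)
\]
that is within $\varepsilon$ of $h$ on all of $X$, and equals $h$ at every input in $X$ with $\sigma_d(V)\ge\delta$. The size bound does not depend on $X$, $\varepsilon$ or $\delta$.
\end{theorem}

The core of the theorem is the case of constant rank.

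\begin{proposition}\label{prop.rank}
For $1\le r\le d$ and $\delta>0$, there is a scalar network of the size stated in Theorem~\ref{thm.main} that equals $h$ whenever $V$ has rank $r$ and $\sigma_r(V)\ge\delta$.
\end{proposition}

\paragraph{Idea of the construction:}
We treat a degenerate frame as a faulty processor. A fast transform of the inputs produces a pool of frames, of which only a small fraction can be degenerate at any one input (Appendix~\ref{app.frames}). Each node tries a small block of frames. The nodes whose blocks are poor try blocks twice as large, and so on. A particular node may need a large part of the pool at some input. However, at every input at most $2^{-j}w$ nodes reach the $j$th block size, so each size has about the same total cost.

Which nodes need large blocks depends on the input, while the wiring of a scalar network is fixed. We therefore need to assign nodes to blocks, and route data between blocks, by continuous operations that never mix two different features. Appendix~\ref{app.routing} provides these tools, and Appendix~\ref{app.sim} proves Proposition~\ref{prop.rank} and Theorem~\ref{thm.main}.

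\paragraph{Euclidean and Lorentz symmetry:}
If $h$ is also translation invariant or equivariant, we subtract the centroid of the positions before applying Theorem~\ref{thm.main} and add it back to position outputs. The resulting scalar network is exactly $\mathrm E(d)$-equivariant. For the Lorentz group, define both kinds of network with $\Og(1,d)$ and the Minkowski product of signature $(+,-,\ldots,-)$.

\begin{corollary}
The approximation statement of Theorem~\ref{thm.main} holds for the Lorentz group on every compact set on which the total momentum $P=\sum_i v_i$ is timelike.
\end{corollary}

\begin{proof}
On such a set a scalar network computes $e=P/\inner PP^{1/2}$, the scalars $\inner{v_i}e$, and the projections of the $v_i$ to $e^\perp$. On $e^\perp$ the negative of the Minkowski product is Euclidean. By equivariance, $h$ may be evaluated in coordinates in which $e$ is the time axis. There it is a steerable network for the stabilizer $\Og(d)$, with time components as scalars. Apply Theorem~\ref{thm.main}, run the resulting network inside $e^\perp$, and restore the time components of the outputs as multiples of $e$.
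\end{proof}

\paragraph{Networks with no built-in symmetry:}
The theorem also allows a comparison with ordinary networks, which read coordinates freely.

\begin{corollary}\label{cor.relu}
Fix $t$, $A$ and $\varepsilon>0$. Suppose an $\Og(d)$-equivariant function $h$ of $n$ vectors in the unit ball is uniformly approximated within $\varepsilon_0$ by a ReLU network with $t$ layers and at most $S\ge n$ neurons and nonzero weights. Suppose the weights and bias of each neuron have $\ell^1$ norm at most $A$. Then a scalar network of size $O_{t,A,\varepsilon}(S\log^{16}S)$ approximates $h$ within $\varepsilon_0+\varepsilon$.
\end{corollary}

\begin{proof}
All preactivations are bounded in terms of $t$ and $A$. Replacing ReLU by a sufficiently close polynomial changes each output by at most $\varepsilon/2$. In the new network $F$, every neuron $x$ is a polynomial in $V$ of degree at most some $k=k(d,t,A,\varepsilon)$.

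Represent $x$ by the function $Q\mapsto x(Q^\top V)$ on $\Og(d)$. It lies in the space $\mathcal P_k$ of polynomial functions of degree at most $k$, which is a representation under left translation. Affine combinations are equivariant gates on $\mathcal P_k$. So is a pointwise polynomial followed by orthogonal projection to $\mathcal P_k$, and on actual features the projection changes nothing. The averaged output $\int Q\,F(Q^\top V)\,dQ$ is an equivariant linear function of the last features. It is therefore computed by a steerable network of width $O(S)$, depth $O(t\log S)$ and bounded gate cost. It is within $\varepsilon_0+\varepsilon/2$ of $h$, because $h$ equals its own average. Apply Theorem~\ref{thm.main} with accuracy $\varepsilon/2$.
\end{proof}

\section{Examples}\label{sec.examples}

\paragraph{Interaction of two clusters:}
For two clusters of $n$ points in the unit ball, let
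\begin{equation}\label{eq.fm}
f_m(x,y)=\frac1{n^2}\sum_{i,j=1}^n\big(1+\inner{x_i}{y_j}\big)^m .
\end{equation}
This is a bilinear function of the \emph{moments} $\mu(x)=\big(\frac1n\sum_i x_i^{\otimes a}\big)_{a\le m}$ and $\mu(y)$. For fixed $m$, summing the moments along binary trees gives a steerable network of width $2n$, depth $O(\log n)$ and bounded gate cost. So scalar networks of size $O(n\log^{16}n)$ approximate $f_m$ uniformly to any accuracy.

\paragraph{The fast multipole method:}
Consider charges $q_i$ at positions $x_i\in\R^3$, with potentials $\Phi_i=\sum_{j\ne i}q_j/|x_i-x_j|$. Fix a binary tree of height $H$ on the particles. Fix also a list of $O(n)$ pairs of tree nodes $(A,B)$ such that each ordered pair of distinct particles lies in exactly one $A\times B$. Let $c_A$ be the centroid of $A$, and let $r_A$ be the largest distance from $c_A$ to a point of $A$. Let $X$ be a compact set of inputs on which every listed pair satisfies $|c_A-c_B|>2(r_A+r_B)$. Every configuration of distinct points admits such a tree and list \cite{ck}.

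For a listed pair, write $x_i-x_j=(c_A-c_B)+\xi$ and expand $1/|x_i-x_j|$ to degree $p$ in $\xi$. By the Legendre expansion, the relative error is at most $2^{1-p}$. The truncated sums are computed exactly in three stages. Charge-weighted moments about the centroids are passed up the tree. Each listed pair converts them to a polynomial about $c_A$. These polynomials are then summed and passed down the tree.

Every stage is equivariant, so this is a steerable network of width $O(n)$, depth $O(H)$ and gate cost $p^{O(1)}$. Theorem~\ref{thm.main} gives a scalar network of size $nH\,(p\log n)^{O(1)}$ that computes all the $\Phi_i$ on $X$ with errors at most
\[
\varepsilon+2^{1-p}\sum_{j\ne i}\frac{|q_j|}{|x_i-x_j|},
\]
where $\varepsilon>0$ is arbitrary. For trees of logarithmic height, both the near-linear cost and the exponential convergence of the method are retained.

\section{How many vectors must be transmitted?}\label{sec.cut}

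The multipole method also sends only a small message out of each cluster. Our simulation loses this property, and we now show that every simulation must.

In a \emph{protocol of order $L$}, one party holds $x_1,\ldots,x_n$ and another holds $y_1,\ldots,y_n$, all in the unit ball. They exchange a fixed finite sequence of messages. Each message is a continuous equivariant function of the sender's points and the earlier messages. It lies in a direct sum of subrepresentations of $(\R^d)^{\otimes a}$ and $(\R^d)^{\otimes a}\otimes\det$, with $a\le L$. The last message is a scalar, the output. The \emph{bandwidth} is the total dimension of the messages, not counting scalars and pseudoscalars. Local computation is unrestricted and may use the labels of the points.

Dividing the operations of a network with features of order at most $L$ between the two parties, in any way, gives such a protocol. Scalar networks correspond to $L=1$.

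\begin{theorem}\label{thm.cut}
Let $d\ge3$ and $L,m\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $m\le L$, or that $d=3$ and no prime power $q$ satisfies $L<q\le m$. Then a protocol of order $L$ computes $f_m$ exactly, with bandwidth and number of scalars bounded independently of $n$.
\item[(b)] In all other cases, every protocol of order $L$ with uniform error less than $4^{-m}/2$ has bandwidth greater than $(n-2)/(2L)$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app.lower} and~\ref{app.upper}. Sending all the points has bandwidth $dn$, so (b) is sharp up to a constant factor.

For example, one matrix carries the quadrupole of a cluster, but no continuous summary by $o(n)$ vectors and arbitrarily many scalars can replace it. In three dimensions, likewise, each of the orders $3$, $4$ and $5$ is needed to transmit the moments of that order compactly. Order $6$ is not needed: boundedly many tensors and pseudotensors of order at most $5$ can encode all moments through order $6$. The next indispensable orders are $7$, $8$, $9$ and $11$.

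\section{Limitations and caveats}\label{sec.limits}

Theorem~\ref{thm.main} concerns the size of a representation. We have not optimized its exponent or its constants, which are too large for direct use, and several parts of the wiring are chosen by probabilistic arguments. We make no claim about training and report no experiments. Near rank-deficient inputs, the Lipschitz constant of the simulation may grow as $\varepsilon$ decreases. The constant in Corollary~\ref{cor.relu} grows rapidly with the depth.

The simulation uses the labels of the particles internally. If $h$ is permutation-equivariant, the simulation has that symmetry exactly where it equals $h$, and up to $2\varepsilon$ elsewhere on a permutation-invariant $X$. The wiring of the simulated network is taken as given, so the multipole example does not include building the tree. Layers with fewer than $n$ nodes are charged as if they had $n$.

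Theorem~\ref{thm.cut}(b) is a worst-case statement about continuous, equivariant messages. It does not apply to discontinuous frames or to a shared random frame.

\begin{thebibliography}{99}\small
\bibitem{abfm} B. Alexeev, A. S. Bandeira, M. Fickus, D. G. Mixon. Phase retrieval with polarization. \emph{SIAM J. Imaging Sci.} 7, 2014.
\bibitem{bartsch92} T. Bartsch. On the existence of Borsuk--Ulam theorems. \emph{Topology} 31, 1992.
\bibitem{bartsch} T. Bartsch. \emph{Topological Methods for Variational Problems with Symmetries}. Lecture Notes in Math. 1560, Springer, 1993.
\bibitem{mace} I. Batatia et al. MACE: Higher order equivariant message passing neural networks for fast and accurate force fields. \emph{NeurIPS}, 2022.
\bibitem{nequip} S. Batzner et al. E(3)-equivariant graph neural networks for data-efficient and accurate interatomic potentials. \emph{Nat. Commun.} 13, 2022.
\bibitem{galois} B. Blum-Smith, N. Huang, M. Cuturi, S. Villar. A Galois theorem for machine learning. arXiv:2405.08097.
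\bibitem{bredon} G. E. Bredon. \emph{Introduction to Compact Transformation Groups}. Academic Press, 1972.
\bibitem{ck} P. B. Callahan, S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. \emph{J. ACM} 42, 1995.
\bibitem{cen} J. Cen et al. Are high-degree representations really unnecessary in equivariant graph neural networks? \emph{NeurIPS}, 2024.
\bibitem{cn} Y. Cherapanamjeri, J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. \emph{STOC}, 2022. arXiv:2203.01599.
\bibitem{dold} A. Dold. Partitions of unity in the theory of fibrations. \emph{Ann. of Math.} 78, 1963.
\bibitem{du} W. Du et al. SE(3) equivariant graph neural networks with complete local frames. \emph{ICML}, 2022.
\bibitem{dadm} N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384.
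\bibitem{dg} N. Dym, S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
\bibitem{dls} N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}, 2024.
\bibitem{gj} P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18, 1995.
\bibitem{fmm} L. Greengard, V. Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.} 73, 1987.
\bibitem{joshi} C. K. Joshi, C. Bodnar, S. V. Mathis, T. Cohen, P. Li\`o. On the expressive power of geometric graph neural networks. \emph{ICML}, 2023.
\bibitem{nemora} J. L. Kaplan, S. Varner, R. Willett, J. J. de Pablo. NEMORA: Neural equivariant multipole operators for long-range atomistic learning. arXiv:2610.10776.
\bibitem{kg} J. Koml\'os, A. G. Greenberg. An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels. \emph{IEEE Trans. Inform. Theory} 31, 1985.
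\bibitem{lippmann} P. Lippmann, G. Gerhartz, R. Remme, F. A. Hamprecht. Beyond canonicalization: How tensorial messages improve equivariant message passing. arXiv:2405.15389.
\bibitem{ozaydin} M. \"Ozaydin. Equivariant maps for the symmetric group. Preprint, 1987.
\bibitem{pippenger} N. Pippenger. On networks of noisy gates. \emph{FOCS}, 1985.
\bibitem{pc} S. Pozdnyakov, M. Ceriotti. Smooth, exact rotational symmetrization for deep learning on point clouds. \emph{NeurIPS}, 2023.
\bibitem{puny} O. Puny et al. Frame averaging for invariant and equivariant network design. \emph{ICLR}, 2022.
\bibitem{egnn} V. G. Satorras, E. Hoogeboom, M. Welling. E($n$) equivariant graph neural networks. \emph{ICML}, 2021.
\bibitem{painn} K. Sch\"utt, O. Unke, M. Gastegger. Equivariant message passing for the prediction of tensorial properties and molecular spectra. \emph{ICML}, 2021.
\bibitem{segal} G. Segal. Equivariant K-theory. \emph{Publ. Math. IH\'ES} 34, 1968.
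\bibitem{siegel} J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.
\bibitem{tfn} N. Thomas et al. Tensor field networks. arXiv:1802.08219.
\bibitem{valiant} L. G. Valiant. Universal circuits (preliminary report). \emph{STOC}, 1976.
\bibitem{vb} L. G. Valiant, G. J. Brebner. Universal schemes for parallel communication. \emph{STOC}, 1981.
\bibitem{vc} V. N. Vapnik, A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 1971.
\bibitem{villar} S. Villar, D. W. Hogg, K. Storey-Fisher, W. Yao, B. Blum-Smith. Scalars are universal: Equivariant machine learning, structured like classical physics. \emph{NeurIPS}, 2021. arXiv:2106.06610.
\end{thebibliography}

\appendix

\section{A pool of frames that are mostly good}\label{app.frames}

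The \emph{residuals} of a tuple $(a_1,\ldots,a_r)$ are the distances from $a_k$ to $\operatorname{span}(a_1,\ldots,a_{k-1})$, for $k=1,\ldots,r$.

\begin{lemma}\label{lem.frames}
Let $1\le r\le d$, $0<\eta<1/2$ and $M\ge C_d\,n\eta^{-2}\log(n/\eta)$, for a suitable constant $C_d$. There are $M$ $r$-tuples of fixed linear combinations of the $v_i$ with the following properties. Together they can be computed with $O(n\eta^{-4}\log^6(n/\eta))$ vector operations. For every $V$ with $\sigma_r(V)>0$, all but at most $\eta M$ tuples have all residuals at least $\eta\,\sigma_r(V)/(6r)$.
\end{lemma}

\begin{proof}
Pad with zero vectors so that $n$ is a power of two, and let $H$ be the Walsh--Hadamard matrix with entries $\pm1$. Theorem~1.1 of \cite{cn} implies the following. For each $1$-Lipschitz $f$ and $0<\gamma<1/2$, there are $O(\gamma^{-2}\log^5(n/\gamma))$ diagonal matrices $D_j$ such that, for every unit $z\in\R^n$, the average of $f(\inner\phi z)$ over all rows $\phi$ of the matrices $HD_j$ is within $\gamma$ of $\mathbb E f(Z)$. Here $Z$ is standard normal.

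Put $t=\eta/(6r)$, $f(x)=\max(2t-|x|,0)$ and $\gamma=t^2$. Since $\mathbb Ef(Z)\le2t^2$, at most a $3t$ fraction of the rows satisfy $|\inner\phi z|<t$. The fast Hadamard transform computes all the vectors $V\phi$ within the stated bound.

Fix $V$, draw $r$ independent uniform rows $\phi_k$, and set $a_k=V\phi_k$. Given $a_1,\ldots,a_{k-1}$, choose a unit vector $e$ orthogonal to them in the span of the top $r$ left singular vectors of $V$. Then $|V^\top e|\ge\sigma_r(V)$, and the $k$th residual is at least $|\inner{\phi_k}{V^\top e}|$. So some residual is below $t\sigma_r(V)$ with probability at most $3rt=\eta/2$.

It remains to choose one sample that works for every $V$. Let $\Gamma_k$ be the Gram determinant of $a_1,\ldots,a_k$, with $\Gamma_0=1$. All residuals are at least $\beta>0$ exactly when $\Gamma_k\ge\beta^2\Gamma_{k-1}$ for all $k$. These are $r$ polynomial inequalities of degree at most $2r$ in the parameters $(V,\beta)$, so the sets of tuples they define have VC dimension $O(n)$ \cite{gj}. By \cite{vc}, some sample of $M$ tuples estimates the probabilities of all these sets within $\eta/2$.
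\end{proof}

\section{Continuous scheduling and routing}\label{app.routing}

Write $[x]=\min(1,\max(x,0))$. This function, minima, maxima, and the functions $\max(x,a)^{-1}$ and $\max(x,a)^{-1/2}$ for fixed $a>0$ each cost $O(1)$ scalar operations.

A \emph{report} is a pair $(c,y)$, where $c\in[0,1]$ is its \emph{confidence} and $y$ is a list of scalars and vectors. It is \emph{truthful} about $y^*$ if $c>0$ implies $y=y^*$. It is \emph{certain} if $c=1$. The \emph{merge} of reports $(c_a,y_a)$ is
\begin{equation}\label{eq.merge}
\left(\Big[2\sum_a c_a-1\Big],\ \ \frac{\sum_a c_ay_a}{\max(\sum_a c_a,\,1/2)}\right).
\end{equation}
If all the reports are truthful about $y^*$, so is their merge. It is certain if one of them is certain, and it has confidence zero if all of them do.

\begin{lemma}[Scheduling]\label{lem.schedule}
Consider $N\ge2$ items and a family of \emph{admissible} sets of items, closed under taking subsets. Each item has a finite list of \emph{plans}, each a set of at most $\ell$ resources. Assume that, whenever $i$ belongs to an admissible set and the other members are given arbitrary plans, a uniformly random plan of $i$ meets one of those plans with probability at most $2^{-12}$.

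Put $R=(\lceil\log_2N\rceil+2)^2$. There are fixed plans $P(i,t)$, for $1\le t\le R$, and a program of $O(N\ell R)$ scalar operations taking $u\in[0,1]^N$ to numbers $\alpha(i,t)\in[0,1]$, such that whenever the support of $u$ is admissible:
\begin{enumerate}
\item[(i)] $\alpha(i,t)>0$ implies $u_i>0$;
\item[(ii)] for each $t$, the plans $P(i,t)$ with $\alpha(i,t)>0$ are pairwise disjoint;
\item[(iii)] $u_i=1$ implies $\alpha(i,t)=1$ for some $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assign independent random plans, and order an admissible set of size $s\ge1$. Expose its plans in that order. The probability that at least $s/4$ of them meet an earlier plan is at most $2^s2^{-12s/4}=4^{-s}$. The same holds in the reverse order. So, with probability at least $1-2^{-s}$, more than half the members are \emph{isolated}, meaning that their plans meet no other member's plan.

Take $R_0=\lceil\log_2N\rceil+2$ independent assignments. Since $\sum_{s\ge1}N^s2^{-sR_0}<1$, we can fix them so that every nonempty admissible set has more than half its members isolated in one of them. Repeat this list $R_0$ times to obtain the plans $P(i,t)$.

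In round $t$, using the current values of $u$, compute
\[
z_i=\sum_{x\in P(i,t)}\ \sum_{i'\ne i:\ x\in P(i',t)}u_{i'},\qquad
\alpha(i,t)=\min\big([2u_i-1],[2-4z_i]\big),
\]
and then replace each $u_i$ by $\min(u_i,[4z_i])$. A round costs $O(N\ell)$ operations if the total load on each resource is computed first.

The $u_i$ never increase, which gives (i). If $\alpha(i,t)>0$, then $u_i>1/2$ and $z_i<1/2$. Two items with intersecting plans cannot both satisfy these inequalities, which gives (ii).

An item isolated within the current support has $z_i=0$ and leaves the support. Isolation is preserved when the support shrinks. So every pass through the list at least halves the support, and finally $u=0$. If $u_i=1$ initially, consider the first round in which it decreases. In that round $z_i<1/4$, so $\alpha(i,t)=1$. This gives (iii).
\end{proof}

\begin{lemma}[Routing]\label{lem.route}
Fix a bipartite multigraph with at most $m$ senders, $m$ receivers and $N$ edges, where $m,N\ge2$. Each sender holds a payload of $b$ scalars and vectors, and each edge has a weight $u_e\in[0,1]$. There is a scalar network of size $O((N+mb)\log^2m\log^2N)$ that takes the payloads and weights as inputs and gives each receiver a report, with the following property. If the edges of positive weight form a matching, then every unmatched receiver has confidence zero. A receiver matched by $e$ has a truthful report of its partner's payload, which is certain if $u_e=1$.
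\end{lemma}

\begin{proof}
Label the senders and the receivers by strings in $\{0,1\}^a$, where $a=\lceil\log_2m\rceil$. Use $K=2^{12}(2a+1)$ parallel lanes. A resource is a triple consisting of a lane, a time in $\{0,\ldots,2a\}$, and a position in $\{0,1\}^a$. A plan for an edge from $x$ to $y$ is specified by a lane and a string $z\in\{0,1\}^a$. For $0\le j\le a$, its positions at times $j$ and $2a-j$ are
\[
(z_1,\ldots,z_j,x_{j+1},\ldots,x_a)\quad\text{and}\quad(z_1,\ldots,z_j,y_{j+1},\ldots,y_a).
\]
Each step changes at most one prescribed bit. So all plans are paths in one layered graph with $O(m\log^2m)$ links, including the links from senders and to receivers.

Declare the matchings admissible. At time $j\le a$, an edge can collide only with edges whose senders share its last $a-j$ bits. A matching has at most $2^j$ such edges. A random plan meets any one of them at that time with probability at most $2^{-j}/K$. The second half of the path is symmetric. The total collision probability is at most $(2a+1)/K=2^{-12}$, so Lemma~\ref{lem.schedule} applies.

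Build one copy of the layered graph for each round $t$. Give each link the weight $[2\sum_e\alpha(e,t)]$, summed over the edges whose plan uses it. Each vertex and each receiver computes the weighted sum of its predecessors. By (i) and (ii), the links of positive weight form disjoint paths. So the payload of $e$ arrives unchanged if $\alpha(e,t)\ge1/2$. Give a receiver the confidence $[2\sum_e\alpha(e,t)-1]$, summed over its edges; at most one term is positive. Finally, merge over the rounds. Property (iii) gives certainty when $u_e=1$.
\end{proof}

\begin{lemma}\label{lem.expander}
Between sets of sizes $B,B'\ge1$ there is a bipartite graph with at most $64(B+B')$ edges such that any two subsets of density at least $1/8$, one on each side, are joined by an edge.
\end{lemma}

\begin{proof}
Draw $64(B+B')$ independent uniform edges. A given pair of such subsets is missed with probability less than $e^{-(B+B')}$, and there are at most $2^{B+B'}$ pairs.
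\end{proof}

\section{The simulation}\label{app.sim}

\paragraph{Proof of Proposition~\ref{prop.rank}:}
Assume that $w\ge2$ is a power of two. Put $R=(\log_2w+2)^2$ and $\eta=2^{-18}/R$. Choose a power of two $M\ge2^{12}w$ large enough for Lemma~\ref{lem.frames}, with $M=O(w\log^5w)$. The network constructed below is defined on all inputs. We analyze it when $V$ has rank $r$ and $\sigma_r(V)\ge\delta$.

\medskip\noindent\emph{Step 1: frames.}
Put $\beta=\eta\delta/(6r)$. For the $s$th tuple $(a_1,\ldots,a_r)$ of Lemma~\ref{lem.frames}, compute
\[
b_k=a_k-\sum_{j<k}\inner{a_k}{e_j}e_j,\qquad
e_k=\frac{b_k}{\max(|b_k|^2,\beta^2/4)^{1/2}},\qquad
\theta_s=\min_k\big[2|b_k|^2/\beta^2-1\big].
\]
Call $E_s=(e_1,\ldots,e_r)$ the $s$th frame. If $\theta_s>0$, it is an orthonormal basis of the column space of $V$. All but $\eta M$ frames have $\theta_s=1$.

For the analysis only, fix one orthonormal basis of the orthogonal complement of that space. Append it to each frame with $\theta_s>0$ to obtain $Q_s\in\Og(d)$. The \emph{coordinates} of a feature $T$ in frame $s$ are $T^s=\rho(Q_s^\top)T$. They satisfy
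\begin{equation}\label{eq.transfer}
T^{s'}=\rho\big(\operatorname{diag}(E_{s'}^\top E_s,\,I_{d-r})\big)\,T^s .
\end{equation}
The entries of $E_{s'}^\top E_s$ are inner products, so a scalar network can change frames. By equivariance, a gate applied to the coordinates of its inputs in frame $s$ returns the coordinates of its output in frame $s$.

\medskip\noindent\emph{Step 2: assigning blocks to nodes.}
For $j=0,\ldots,\log_2w$, divide the frames into $n_j=2^{12-j}w$ equal \emph{blocks of level $j$}. The quality of a block is $g=[32\bar\theta-30]$, where $\bar\theta$ is the mean of $\theta_s$ over the block. If $g>0$, fewer than $1/8$ of its frames have $\theta_s<1/2$. If $g<1$, more than $1/32$ of its frames have $\theta_s<1$. So at most $32\eta n_j$ blocks of level $j$ have $g<1$.

At level $j$, apply Lemma~\ref{lem.schedule} to the items $1,\ldots,w$. A plan is a single block, and the admissible sets are those of size at most $2^{-j}w$. The collision probability is at most $2^{-j}w/n_j=2^{-12}$. Start from $u^0=(1,\ldots,1)$. Let $\alpha^j$ be the schedule computed from $u^j$, and let $g^j_{i,t}$ be the quality of the block planned for $i$ in round $t$. Set
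\[
\lambda(i,j,t)=\min\big(\alpha^j(i,t),[2g^j_{i,t}]\big),\qquad
u_i^{j+1}=\max_t\,\min\big(\alpha^j(i,t),[2-2g^j_{i,t}]\big).
\]
Suppose the support of $u^j$ is admissible. In each round, each block with $g<1$ contributes at most one item to the support of $u^{j+1}$. That support therefore has size at most $32\eta n_jR=2^{-j-1}w$. By induction every support is admissible, and the support after the last level is empty. Moreover, if $u^j_i=1$, then (iii) shows that either $\lambda(i,j,t)=1$ for some $t$, or $u_i^{j+1}=1$.

Call a pair $\tau=(j,t)$ a \emph{table}. There are $O(\log^3w)$ tables. In each layer of the simulation, a table has one \emph{slot} for each block of its level, and a slot has one \emph{cell} for each frame of its block. Number the nodes of each layer by indices in $\{1,\ldots,w\}$, ignoring unused indices. Node $i$ then has a fixed planned slot in every table $\tau$. We say that it \emph{occupies} that slot if $\lambda(i,\tau)>0$, and that it does so \emph{firmly} if $\lambda(i,\tau)=1$. We have shown:
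\begin{enumerate}
\item[(A1)] Every slot has at most one occupant.
\item[(A2)] Every node firmly occupies some slot.
\item[(A3)] In an occupied slot, more than $7/8$ of the frames have $\theta_s\ge1/2$.
\end{enumerate}

\noindent\emph{Step 3: instructions.}
A slot must run the programs of whichever node occupies it. Valiant \cite{valiant} constructs a graph of size $O(\kappa\log\kappa)$ whose switches can realize the wiring of any program of size $\kappa$. Implement the switches with multipliers in $\{0,1\}$. At each operation site, evaluate all the scalar operations and select one with such multipliers. This gives a universal scalar program of size $O(\kappa\log\kappa)$, controlled by a list of $O(\kappa\log\kappa)$ multipliers and constants. Feature lists are padded with zeros to a common length.

The \emph{instructions} of a node are the lists for its gate, for its own representation, and for the representations of its parents. Each slot merges the instructions of the nodes planned for it, with confidences $\lambda(i,\tau)$. By (A1), the result is truthful about its occupant's instructions. It is certain for a firm occupant and has confidence zero if there is no occupant.

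Whenever we compute from a report, we lower the confidence of the result to at most that of the report, except inside a merge \eqref{eq.merge}. This applies in particular to instructions and to routed payloads. We also lower the confidence of every report in the cell of frame $s$ to at most $[2\theta_s]$. Confidences are always clipped to $[0,1]$.

\medskip\noindent\emph{Step 4: passing through a layer.}
We give every cell a report, maintaining the following property.
\begin{enumerate}
\item[($*$)] If the cell of frame $s$ has positive confidence, then $\theta_s>0$, its slot is occupied, and its value is $T^s$, where $T$ is the occupant's feature. In a firmly occupied slot, at least half the cells are certain.
\end{enumerate}
In layer $0$, each slot obtains $(m_i,v_i)$ in the same way that it obtains instructions. Its cells compute $(m_i,E_s^\top v_i,0)$. Property ($*$) follows from (A1) and (A3).

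Suppose ($*$) holds in one layer. Give each node of the next layer two input ports, repeating its parent if it has only one. Since every node has at most two children, the wires $i\to i'$ into a given port split into two matchings. Fix a port, one of these matchings, a sending table $\tau$ of level $j$, and a receiving table $\tau'$ of level $j'$. For each wire $i\to i'$, join the planned slots of $i$ and $i'$ by an edge of weight
\[
\min\big(\lambda(i,\tau),\lambda(i',\tau')\big).
\]
This multigraph is fixed. By (A1), its edges of positive weight form a matching, so Lemma~\ref{lem.route} applies in either direction.

Fix a graph from Lemma~\ref{lem.expander} for the two block sizes. Between matched slots we perform the following \emph{transfer}. For each receiving frame $s'$, apply \eqref{eq.transfer} to the reports of its neighbors $s$ in that graph, and merge the results.

The transfer is carried out in the slot with the larger block. If that is the receiver, or if the sizes are equal, route the sender's frames and reports to the receiver. Otherwise, route the receiver's frames to the sender and route the results back. In both cases the payload has length $O(\kappa M/\max(n_j,n_{j'}))$. There are at most $\max(n_j,n_{j'})$ slots on either side, so routing costs $O(\kappa M\log^4w)$. The transfer is built once for each slot on the side with larger blocks, so it uses $O(M)$ applications of \eqref{eq.transfer} in total.

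For each port, every receiving cell now merges its reports over both matchings and all sending tables. A report of positive confidence came along an edge of positive weight, with correct frames and instructions. By ($*$) and \eqref{eq.transfer}, it gives the coordinates of the appropriate parent of the slot's occupant. The merges are therefore truthful. The cell applies the gate to its two merged reports, which proves the first half of ($*$).

For the second half, let $i'$ firmly occupy a slot. By (A2), each of its parents firmly occupies some slot, and the edge joining the two slots has weight $1$. At least half the cells of the parent's slot are certain. By Lemma~\ref{lem.expander}, fewer than $1/8$ of the receiving frames have no certain neighbor. Discard these frames for both ports, and discard the frames with $\theta_s<1/2$. By (A3), more than $5/8$ of the cells remain, and they are all certain.

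\medskip\noindent\emph{Step 5: outputs and size.}
An output vector lies in the column space of $V$, because it is fixed by the orthogonal map that fixes this space and negates its complement \cite[Lemma~3]{villar}. So a cell of the last layer recovers the vector by applying $E_s$ to its first $r$ coordinates. Scalar outputs need no conversion. Merge the results within each slot. For each node $i$, merge over its planned slots, with confidences lowered to at most $\lambda(i,\tau)$. By (A1), (A2) and ($*$), the result is truthful and certain. It is therefore the exact output.

The frames cost $O(w\log^{14}w)$ operations, and Step~2 costs less. Each layer has $O(\log^6w)$ pairs of tables. Each pair costs $O(\kappa M(\log^4w+\log\kappa))$, which also covers instructions and gates. Since $M=O(w\log^5w)$, the total is $O(\kappa wD\log^{15}(\kappa w))$. \qed

\paragraph{Proof of Theorem~\ref{thm.main}:}
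Let $\Delta_r(V)$ be the sum of the Gram determinants of the $M$ tuples used for rank $r$. It costs $O(M)$ further operations. By Lemma~\ref{lem.frames}, it vanishes exactly when $\operatorname{rank}V<r$.

We construct scalar networks $F_r$ whose error is less than $\varepsilon$ at all inputs in $X$ of rank at most $r$. For $F_0$, evaluate the steerable network in coordinates with $V=0$, and return zero for its vector outputs.

Suppose $F_{r-1}$ is given. The subset of $X$ on which its error is at least $\varepsilon$ is compact, and $\Delta_r$ is positive there. So there is $\gamma>0$ such that the error is less than $\varepsilon$ on $X\cap\{\Delta_r\le2\gamma\}$. On the compact set $X\cap\{\Delta_r\ge\gamma\}$, the singular value $\sigma_r$ has a positive lower bound. Proposition~\ref{prop.rank} therefore gives a network $G_r$ that is exact at all rank-$r$ inputs in this set. Define
\[
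F_r=(1-\chi)F_{r-1}+\chi\,G_r,\qquad \chi=[\Delta_r/\gamma-1].
\]
At an input in $X$ of rank at most $r$, each of the two networks has error less than $\varepsilon$ whenever its coefficient is nonzero. This completes the induction.

In the last step, choose $\gamma$ small enough that $\Delta_d\ge2\gamma$ on $X\cap\{\sigma_d\ge\delta\}$. Then $F_d=G_d=h$ on that set. The thresholds affect only the constants in the network, and not its size. \qed

\section{The linear lower bound}\label{app.lower}

We use a known Borsuk--Ulam theorem for cyclic groups of prime power order (see \cite[Chapter~5]{bartsch}). We include the short K-theory argument for the form we need.

\begin{lemma}\label{lem.bu}
Let $q$ be a power of a prime $p$, and let $\zeta=e^{2\pi i/q}$. Let a generator of $\mathbb Z_q$ act on $\C^N$ by $\zeta$ and on $\C^k$ by $\operatorname{diag}(\zeta^{a_1},\ldots,\zeta^{a_k})$, where $q\nmid a_j$. If $N>\sum_j\gcd(a_j,q)$, then every continuous equivariant map from the unit sphere of $\C^N$ to $\C^k$ has a zero.
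\end{lemma}

\begin{proof}
By the Thom isomorphism \cite{segal}, the map from the representation ring $\mathbb Z[x]/(x^q-1)$ to the equivariant K-theory of the sphere has kernel generated by $(1-x)^N$. A map without zeros puts the Euler class $\prod_j(1-x^{a_j})$ in this kernel. Then $(1-\zeta)^N$ divides $\prod_j(1-\zeta^{a_j})$ in $\mathbb Z[\zeta]$. The norm of $1-\zeta^a$ from $\mathbb Q(\zeta)$ to $\mathbb Q$ is $p^{\gcd(a,q)}$ when $q\nmid a$. Taking norms gives $N\le\sum_j\gcd(a_j,q)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm.cut}(b):}
We choose a torus $T\subset\SO(d)$, a cyclic subgroup $Z$ of prime power order $q$ with generator $g_0$, a unit vector $e$, and a character $\chi$ of $T$.
\begin{itemize}
\item If $d=3$, take a prime power $q\in(L,m]$. Let $T$ rotate the first two coordinates, let $g_0=\zeta$, let $e=e_1$, and let $\chi(z)=z^q$.
\item If $d\ge4$, take a prime $q>L^2$. Let $T$ rotate the first two pairs of coordinates independently, let $g_0=(\zeta,\zeta^L)$, let $e=(e_1+e_3)/\sqrt2$, and let $\chi(z_1,z_2)=z_1^Lz_2^{-1}$.
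\end{itemize}
Every weight of $T$ in a message has $\ell^1$ norm at most $L$. In both cases, each nonzero such weight takes $g_0$ to some $\zeta^a\ne1$ with $\gcd(a,q)\le L$. In the second case this holds because $0<|a_1+La_2|\le L^2$ for such a weight $(a_1,a_2)$.

The character $\chi$ is nontrivial on $T$ and trivial on $Z$. The Fourier coefficient of $\chi$ in $g\mapsto(1+t\inner{ge}e)^m$ is nonnegative for $t\ge0$, and it is at least $4^{-m}$ for $t=1$. Indeed, $\inner{ge}e$ is either $(z+z^{-1})/2$ or $(z_1+z_1^{-1}+z_2+z_2^{-1})/4$, and $\chi$ is a product of at most $m$ of these monomials.

Suppose the bandwidth is at most $(n-2)/(2L)$. Modify the protocol by projecting each message onto its $T$-fixed part before sending it. Call the list of discarded parts the \emph{defect}. By induction on the messages, rotating either cluster alone by $g\in T$ leaves the modified transcript unchanged. It applies $g$ to that party's discarded parts and leaves the other party's unchanged. So if the defect vanishes at $(x,y)$, it vanishes at every $(gx,y)$. The original protocol then has the same output at all these inputs.

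The defect is a continuous $Z$-equivariant map to a representation $\C^k$ as in Lemma~\ref{lem.bu}, where $2k$ is at most the bandwidth. Put $N=kL+1$, so that $2N-1\le n/2$. We now map the unit sphere of $\C^N$ to the space of inputs.

Divide $\C$ into $q$ sectors, centered on the powers of $\zeta$, by rays from the origin that we call walls. Choose generic complex linear forms $\ell_1,\ldots,\ell_{2n}$ on $\C^N$. Lying on a given wall imposes a real linear condition, and any $2N$ such conditions on distinct forms are independent. So at a unit vector $z$, at most $2N-1$ of the values $\ell_i(z)$ lie on walls. By compactness there is $\gamma>0$ such that, at every unit $z$, at most $2N-1$ of them are within distance $\gamma$ of the walls.

If $\ell_i(z)$ lies in the sector of $\zeta^j$, place the $i$th of the $2n$ points at
\[
\big[\operatorname{dist}(\ell_i(z),\text{walls})/\gamma\big]\;g_0^{\,j}e .
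\]
This map is continuous and $Z$-equivariant. By Lemma~\ref{lem.bu}, its image contains an input $(x,y)$ with zero defect.

Every point of this input is a nonnegative multiple of a point of $Ze$, and all but at most $n/2$ of them have length one. Since $\chi$ is trivial on $Z$, every pair $(i,j)$ contributes nonnegatively to the Fourier coefficient of $\chi$ in $g\mapsto f_m(gx,y)$. At least $n^2/2$ pairs consist of unit vectors, so this coefficient is at least $4^{-m}/2$. The output of the protocol is constant in $g$. Its error is therefore at least $4^{-m}/2$ for some $g$. \qed

\section{Bounded bandwidth between prime powers}\label{app.upper}

A compact Lie group is \emph{$p$-toral} if its identity component is a torus, possibly trivial, and its group of components is a $p$-group. We use the following theorem of Bartsch (\cite{bartsch92}; see also \cite[Chapter~3]{bartsch}).
\begin{quote}
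If a compact Lie group $\Gamma$ is not $p$-toral for any prime $p$, then there is a continuous equivariant map from a contractible $\Gamma$-space to the unit sphere of a finite-dimensional representation that has no nonzero fixed vector.
\end{quote}
Every metrizable free $\Gamma$-space maps equivariantly to any contractible $\Gamma$-space, since the associated bundle over its orbit space has contractible fibers and hence a section \cite{bredon,dold}. So all such free spaces map to this one sphere, whatever their dimension. We also use tubular neighborhoods of orbits and the Tietze--Gleason equivariant extension theorem \cite{bredon}. All maps below are continuous.

\begin{lemma}\label{lem.toral}
Let $U$ be a finite-dimensional orthogonal representation of a compact Lie group $\Gamma$. There is a finite list of subgroups $P_a$, each $p$-toral for some $p$, with the following property. Every metrizable free $\Gamma$-space $S$ with an equivariant map $\mu:S\to U$ is covered by locally closed invariant sets $S_a$, possibly empty, that have equivariant maps $\pi_a:S_a\to\Gamma/P_a$ for which the stabilizer of $\pi_a(x)$ fixes $\mu(x)$.
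\end{lemma}

\begin{proof}
Use induction on the dimension and then on the number of components of $\Gamma$. On the open set where $\mu\notin U^\Gamma$, normalize the component of $\mu$ orthogonal to $U^\Gamma$. This gives a map to a sphere without fixed points. On the complementary closed set, use the constant map to $\Gamma/\Gamma$ if $\Gamma$ is $p$-toral, and use the map to Bartsch's sphere otherwise.

Each of these spheres is covered by finitely many invariant open sets, each of which maps equivariantly to an orbit $\Gamma/K$ with $K$ a proper closed subgroup. The preimage of such a set has the form $\Gamma\times_KS'$, where $S'$ is a free $K$-space. Apply the induction hypothesis to $K$ and $\mu|_{S'}$, and extend the resulting sets and maps by the action of $\Gamma$. The spheres, their covers and the subgroups depend only on $\Gamma$ and $U$.
\end{proof}

Now let $d=3$, and suppose that $m>L$ and that $(L,m]$ contains no prime power. In particular $L\ge5$. Let $U$ be the space of moments through order $m$. Let $W$ be the direct sum of the space of polynomials of degree at most $L$ on $\R^3$ and its tensor product with $\det$. Then $W$ is an allowed message space. Write $A=\Og(2)\times\Og(1)$ for the stabilizer of the $z$-axis.

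\begin{lemma}\label{lem.axial}
Let $K\subset A$ be a closed subgroup such that $K\cap\SO(2)$ is all of $\SO(2)$, or is trivial, or has prime power order. Then the pointwise stabilizer $\widehat K$ of $W^K$ in $\Og(3)$ fixes $U^K$ pointwise.
\end{lemma}

\begin{proof}
Since $z^2\in W^K$, we have $\widehat K\subset A$. The characters of $A/\SO(2)\cong\mathbb Z_2^2$ are $1$, $\det$, $\nu$ and $\nu\det$, where $\nu$ is the determinant of the $\Og(2)$ factor. All four occur in $W$, on the polynomials $1$ and $z$ and their twists by $\det$. Hence $\widehat K\subset K\cdot\SO(2)$. This proves the lemma if $K\supset\SO(2)$.

Otherwise let $K\cap\SO(2)=C_s$ be cyclic of order $s$. If $s>L$, then $s>m$, because $s$ is a prime power. The weights of $\SO(2)$ in $U$ have absolute value at most $m$, so $U^{C_s}=U^{\SO(2)}$. Thus $K\cdot\SO(2)$ fixes $U^K$.

If $s\le L$, let $\Pi\subset W$ be the plane spanned by the real and imaginary parts of $(x+iy)^s$. The group $K$ acts on $\Pi$ through $K/C_s\subset\mathbb Z_2^2$, with determinant $\nu$. So $\Pi$ splits under $K$ into characters $\psi$ and $\psi\nu$, where $\psi$ is the restriction of one of the four characters above. It follows that $K$ fixes a nonzero vector of $\Pi$ or of $\Pi\otimes\det$. The stabilizer of this vector in $\SO(2)$ is $C_s$. Therefore $\widehat K=K$.
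\end{proof}

\paragraph{Proof of Theorem~\ref{thm.cut}(a):}
If $m\le L$, the first party sends $\mu(x)$. Consider the remaining case, with the notation above. We construct an equivariant message $\varphi(x)$, in a number of copies of $W$ that does not depend on $n$, whose stabilizer fixes $\mu(x)$. This condition is automatic at $x=0$.

For $r=1,2,3$, let $S^r$ be the set of configurations in the unit ball that span the coordinate subspace $\R^r$. The group $\Og(r)$ acts freely on $S^r$. The configurations of rank $r$ form the locally closed set $\Og(3)\times_{\Og(r)\times\Og(3-r)}S^r$. Apply Lemma~\ref{lem.toral} to each $S^r$. This covers the nonzero configurations by boundedly many locally closed invariant sets $Y_a$, with equivariant maps
\[
\pi_a:Y_a\to\Og(3)/K_a,\qquad K_a=P_a\times\Og(3-r),
\]
such that the stabilizer of $\pi_a(x)$ fixes $\mu(x)$.

Up to conjugacy, each $K_a$ satisfies the hypothesis of Lemma~\ref{lem.axial}. For $r=1$ it preserves a line and contains all rotations about it. For $r=2$ its intersection with $\SO(2)$ is $P_a\cap\SO(2)$. For $r=3$, a closed subgroup of $\Og(3)$ that preserves no line either contains $\SO(3)$ or is a finite polyhedral group of order divisible by $6$. So the $p$-toral group $P_a$ preserves a line, and it is either a finite $p$-group or contains all rotations about that line.

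Let $w_a$ be a tuple of vectors forming a basis of $W^{K_a}$. Define $\varphi_a(x)=g\,w_a$ when $\pi_a(x)=gK_a$. By Lemma~\ref{lem.axial}, the stabilizer of $\varphi_a(x)$ fixes $\mu(x)$ for $x\in Y_a$.

The set $Y_a$ is closed in some invariant open set $O_a$ of configurations, which we may take not to contain $0$. Extend $\varphi_a$ equivariantly to $O_a$. Multiply it by $\operatorname{dist}(x,O_a^{\,c})/(1+|\varphi_a(x)|)$, using invariant norms, and set it to zero outside $O_a$. The result is continuous and equivariant everywhere, and its stabilizers on $Y_a$ are unchanged. The concatenation $\varphi=(\varphi_a)_a$ has the required property.

The first party sends $\varphi(x)$, together with the values at $(\varphi(x),\mu(x))$ of a fixed finite set of generating invariant polynomials. These scalars determine the orbit of the pair. If $x$ and $x'$ produce the same message, then some $g\in\Og(3)$ fixes $\varphi(x)$ and takes $\mu(x)$ to $\mu(x')$. Hence $\mu(x)=\mu(x')$.

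The moments are therefore a function of the message, and this function is continuous because the set of configurations is compact. So $f_m(x,y)$ is a continuous invariant function of the message and $y$. Extend it invariantly from the compact set of attainable messages to all messages. The second party evaluates this function and outputs $f_m(x,y)$ exactly. \qed

\end{document}
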